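\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Variance Bound for Trace Estimation\\
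via Recursive TensorSketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace of a positive semidefinite matrix $\bA\in\R^{d^p\times d^p}$ can be
estimated by $T(\bA)=\tr(\bPi^p\bA(\bPi^p)^\top)$, where $\bPi^p$ is a
\texttt{Recursive TensorSketch} with $m$ rows. Khan, Pratap and
Sharma~\cite{KPS} showed that this estimator is unbiased, with variance at most
$(10p/m+100p^2/m^2)(\tr\bA)^2$. Their proof assumes $m\ge 10p-8$ and quotes the
variances of the base sketches. We give a self-contained proof that consists of
one orthogonal expansion and a short induction. It yields the stronger bound
$[(1+2/m)^{4p-3}-1](\tr\bA)^2$ for every $m$, with the best possible leading
constant, and recovers the bound of~\cite{KPS} for all $m\ge3p$. A condition
$m=\Omega(p)$ is necessary for that bound. The same argument covers the
complex-valued estimator.
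\end{abstract}

\section{Introduction}

Suppose that a positive semidefinite (PSD) matrix $\bA\in\R^{d^p\times d^p}$ is
available only through products with vectors, and that we want its trace. The
method of Girard and Hutchinson~\cite{Girard,Hutchinson} averages
$\mathbf z^\top\bA\mathbf z$ over $m$ random vectors $\mathbf z$, each with $d^p$
independent entries. Kronecker products of $p$ short random vectors are much
cheaper to generate, but the variance can then be exponential in
$p$~\cite{MeyerAvron}.

Khan, Pratap and Sharma~\cite{KPS} take as queries the rows of the
\texttt{Recursive TensorSketch} $\bPi^p\in\R^{m\times d^p}$ of Ahle et
al.~\cite{Ahle}, which is described by $O(p(d+m)\log m)$ random bits. Their main
theorem says that $T(\bA)=\tr(\bPi^p\bA(\bPi^p)^\top)$ satisfies
\begin{equation}\label{eq:kps}
  \E[T(\bA)]=\tr\bA,\qquad
  \Var(T(\bA))\le\Big(\frac{10p}{m}+\frac{100p^2}{m^2}\Big)(\tr\bA)^2 .
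\end{equation}
The condition $m\ge10p-8$ is used in their proof, although it is absent from the
statement.

That proof starts from quoted variance bounds for \texttt{CountSketch} and
\texttt{TensorSketch} on vectors. It passes to PSD matrices by an
eigendecomposition and Minkowski's inequality, and to layers
$\bI\otimes\bS\otimes\bI$ by a partial-trace computation. It then iterates over a
quoted factorization of $\bPi^p$ into $2p-1$ such layers.

\medskip
\noindent\textit{\textbf{Problem Statement}: Prove~\eqref{eq:kps} directly from
the definition of the sketch, without these intermediate results and with no
loss in the constants.}
\medskip

Write $\bA=\bX\bX^\top$, so that $T(\bA)=\|\bPi^p\bX\|_F^2$. For a single
\texttt{TensorSketch} $\bS$, the quantity $\|\bS\bX\|_F^2$ is a polynomial in the
random signs, with only three kinds of nonconstant monomial. The monomials are
orthonormal, so the mean is the constant term and the variance is the expected
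sum of the squares of the other coefficients. Relative to $\|\bX\|_F^4$, each kind
contributes at most about $2/m$. Since $\bX$ may have any number of columns, this
one computation applies at every node of the tree.

\medskip
\noindent\textbf{Our Contribution:}
\begin{itemize}
\item We prove~\eqref{eq:kps} from a single lemma (Lemma~\ref{lem:node}), which
covers both base sketches. No result about sketches is quoted.
\item The proof gives relative variance at most $(1+2/m)^{4p-3}-1$ for every $m$
(Theorem~\ref{thm:main}). This extends~\eqref{eq:kps} to $m\ge3p$.
Appendix~\ref{app:lower}, which the proof does not use, shows that the leading
term $(8p-6)/m$ is optimal. It also shows that the variance bound
in~\eqref{eq:kps} is false for $m\le p/15$, so some condition on $m$ is
unavoidable.
\item The complex-valued theorem of~\cite{KPS} follows in a few more lines
(Theorem~\ref{thm:complex}). These replace the three moment computations in the
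appendix of that paper.
\end{itemize}

\section{Related Work}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.4cm}|p{7.4cm}|p{3.7cm}|}
\hline
\textbf{Analysis}&\textbf{Ingredients}&\textbf{Relative variance}\\
\hline
Ahle et al.~\cite{Ahle}, as stated in \cite[Lemma~4]{Heddes} (rank one)
& Moment bounds for the base sketches; factorization into layers; wrapping and
composition lemmas for the JL moment property
& $\le(1+8/m)^{2p}-1$\\
\hline
Khan, Pratap and Sharma~\cite{KPS}
& Moment bounds for the base sketches; eigendecomposition and Minkowski's
inequality; partial traces; factorization into layers; conditioning
& $\le e^{(10p-8)/m}-1$\\
\hline
This paper
& One orthogonal expansion; conditioning
& $\le e^{(8p-6)/m}-1$\\
\hline
\end{tabular}
\caption{Bounds on $\Var(T(\bA))/(\tr\bA)^2$ for the real sketch, valid for all
$m$.}
\label{tab:compare}
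\end{table}

The closest analyses are compared in Table~\ref{tab:compare}. We keep one idea
from them, namely that moment bounds multiply when one conditions on successive
sketches. It appears in \cite[Lemma~15]{Ahle} and in~\cite{KPS}. Absorbing an
identity factor by rearranging the input is also described in
\cite[Section~1.2]{Ahle}. Bujanovi\'c, Kressner and Oli\'c~\cite{BKO} use both
devices for Gaussian tensor trains of rank $r$, and obtain a product of factors
$1+2/r$. See also Cama\~no et al.~\cite{CEMT} for that model.

What we change is the treatment of a node. \texttt{TensorSketch} originates
with Pagh~\cite{Pagh} and Pham and Pagh~\cite{PhamPagh}. In degree $q$, Avron,
Nguyen and Woodruff~\cite{ANW} prove a variance bound of order $3^q/m$ by sorting
quadruples of multi-indices according to how they pair up. Pham and
Pagh~\cite{PhamPagh} obtain $(3^q-1)/m$ for inputs $\x^{\otimes q}$, by comparison
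with the product sketches of Braverman et al.~\cite{BCLMO}. A complex analogue is
given in~\cite{SKPK}. The bound $8/m$ in~\cite{KPS} is quoted for inputs
$\x\otimes\x$, whereas the proof there needs it for arbitrary inputs.

We collect equal sign monomials before squaring, so no sum over quadruples of
multi-indices arises. For one family of signs, this is the classical computation
of Alon, Matias and Szegedy~\cite{AMS}, and the resulting Frobenius-norm estimate
for \texttt{CountSketch} is well known (see, e.g.,~\cite{CW}). For two families it
gives $6/m+4/m^2$ on arbitrary matrix inputs. We have not found this constant in
the literature.

\section{Background}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$, and let $\one[\cdot]$ be the indicator
of an event. The rows of a sketch are indexed by $\Z_m$, the integers modulo $m$,
and $\mathbf e_r$ $(r\in\Z_m)$ is the standard basis. We write $\|\cdot\|_F$ for
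the Frobenius norm, and $\ip{\x}{\y}=\sum_r\overline{x_r}\,y_r$. A random function
is \emph{$k$-wise independent} if its values at any $k$ or fewer distinct points
are independent and uniform.

By Cauchy--Schwarz, every finite family of real or complex vectors $\y_u$
satisfies
\begin{equation}\label{eq:cs}
  \sum_{u\ne v}|\ip{\y_u}{\y_v}|^2\le\Big(\sum_u\|\y_u\|^2\Big)^2 .
\end{equation}
The left side counts each unordered pair twice.

\begin{definition}[\texttt{CountSketch}~\cite{CCF} and \texttt{TensorSketch} of
Degree Two~\cite{Pagh,PhamPagh}]\label{def:base}
Take four mutually independent random functions: pairwise independent hashes
$h:[a]\to\Z_m$ and $g:[b]\to\Z_m$, and $4$-wise independent signs
$\sigma:[a]\to\{\pm1\}$ and $\tau:[b]\to\{\pm1\}$. Column $i$ of the
\texttt{CountSketch} $\bC\in\R^{m\times a}$ is $\sigma_i\mathbf e_{h(i)}$. Column
$(i,j)$ of the \texttt{TensorSketch} $\bS\in\R^{m\times ab}$ is
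$\sigma_i\tau_j\mathbf e_{h(i)+g(j)}$.
\end{definition}

The $3$-wise independent hashes of~\cite{KPS} are a special case.

\begin{definition}[\texttt{Recursive TensorSketch}~\cite{Ahle}]\label{def:rts}
Let $\bPi^1\in\R^{m\times d}$ be a \texttt{CountSketch}. For $p$ a power of two,
let
\[
  \bPi^{2p}=\bS(\bL\otimes\bR),
\]
where $\bL$ and $\bR$ are copies of $\bPi^p$, $\bS$ is a \texttt{TensorSketch} with
$a=b=m$, and the three matrices are independent.
\end{definition}

Unrolling the recursion by the mixed-product rule gives the level-by-level
formula used in~\cite{Ahle,KPS}.

\section{Trace Estimator using \texttt{Recursive TensorSketch}}

Lemma~\ref{lem:node} treats one node, and Theorem~\ref{thm:main} treats the whole
tree. We then record the number of random bits and the concentration guarantee.

\begin{definition}[Trace Estimator~\cite{KPS}]
For a PSD matrix $\bA\in\R^{d^p\times d^p}$, set
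$T(\bA)=\tr(\bPi^p\bA(\bPi^p)^\top)$.
\end{definition}

\begin{lemma}[Expectation and Variance at One Node]\label{lem:node}
For every fixed real matrix $\bX$ with $ab$ rows,
\[
  \E\|\bS\bX\|_F^2=\|\bX\|_F^2,\qquad
  \Var\big(\|\bS\bX\|_F^2\big)\le\Big(\frac6m+\frac4{m^2}\Big)\|\bX\|_F^4 .
\]
The same holds for a \texttt{CountSketch}, with $2/m$ in place of $6/m+4/m^2$.
\end{lemma}

\begin{proof}
Let $\x_{ij}$ be row $(i,j)$ of $\bX$. Let $\x_{i\bullet}$ be the concatenation of
$\x_{i1},\dots,\x_{ib}$, and $\x_{\bullet j}$ that of $\x_{1j},\dots,\x_{aj}$. In each
of these three families, the squared norms sum to $\|\bX\|_F^2$. Put
$\alpha_{ik}=h(i)-h(k)$ and $\beta_{jl}=g(j)-g(l)$. By Definition~\ref{def:base},
\[
  \|\bS\bX\|_F^2=\sum_{(i,j),(k,l)}\sigma_i\sigma_k\tau_j\tau_l\,
  \one[\alpha_{ik}=-\beta_{jl}]\,\ip{\x_{ij}}{\x_{kl}} .
\]
Collecting equal sign monomials gives
\begin{equation}\label{eq:expansion}
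  \|\bS\bX\|_F^2=\|\bX\|_F^2
  +2\sum_{i<k}\sigma_i\sigma_k\,U_{ik}
  +2\sum_{j<l}\tau_j\tau_l\,V_{jl}
  +2\sum_{i<k,\;j<l}\sigma_i\sigma_k\tau_j\tau_l\,W_{ikjl},
\end{equation}
with coefficients that depend only on the hashes:
\begin{gather*}
  U_{ik}=\one[\alpha_{ik}=0]\,\ip{\x_{i\bullet}}{\x_{k\bullet}},\qquad
  V_{jl}=\one[\beta_{jl}=0]\,\ip{\x_{\bullet j}}{\x_{\bullet l}},\\
  W_{ikjl}=\one[\alpha_{ik}=-\beta_{jl}]\,\ip{\x_{ij}}{\x_{kl}}
          +\one[\alpha_{ik}=\beta_{jl}]\,\ip{\x_{il}}{\x_{kj}} .
\end{gather*}
The monomials $1$, $\sigma_i\sigma_k$, $\tau_j\tau_l$,
$\sigma_i\sigma_k\tau_j\tau_l$ in~\eqref{eq:expansion} are orthonormal, because
$\sigma$ and $\tau$ are $4$-wise independent and independent of each other.
Averaging over the signs first, we find that the mean is $\|\bX\|_F^2$ and that
\begin{equation}\label{eq:parseval}
  \Var\big(\|\bS\bX\|_F^2\big)
  =4\sum_{i<k}\E U_{ik}^2+4\sum_{j<l}\E V_{jl}^2
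  +4\sum_{i<k,\;j<l}\E W_{ikjl}^2 .
\end{equation}

For $i<k$ and $j<l$, the residues $\alpha_{ik}$ and $\beta_{jl}$ are independent and
uniform, so every indicator has mean $1/m$. The two events in $W_{ikjl}$ occur
together with probability at most $2/m^2$, since $\beta=-\beta$ has at most two
solutions in $\Z_m$. Using $2st\le s^2+t^2$ on the cross term, we get
\[
  \E W_{ikjl}^2\le\Big(\frac1m+\frac2{m^2}\Big)
  \Big(\ip{\x_{ij}}{\x_{kl}}^2+\ip{\x_{il}}{\x_{kj}}^2\Big).
\]
As $i<k$ and $j<l$ vary, each unordered pair of rows occurs here at most once.
Now apply~\eqref{eq:cs} to the three families. It bounds the three terms
of~\eqref{eq:parseval} by $\|\bX\|_F^4$ times $2/m$, $2/m$ and $2/m+4/m^2$,
respectively.

For a \texttt{CountSketch}, take $b=1$. Then $\|\bS\bX\|_F=\|\bC\bX\|_F$, and only
the first term of~\eqref{eq:parseval} is present.
\end{proof}

\begin{theorem}[Unbiasedness and Variance]\label{thm:main}
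Let $d,m\ge1$, let $p$ be a power of two, and let $\bA\in\R^{d^p\times d^p}$ be
PSD. Then
\begin{equation}\label{eq:main}
  \E[T(\bA)]=\tr\bA,\qquad
  \Var(T(\bA))\le\Big[\Big(1+\frac2m\Big)^{4p-3}-1\Big](\tr\bA)^2 .
\end{equation}
In particular, \eqref{eq:kps} holds whenever $m\ge\min\{3p,\,10p-8\}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main} via Induction}

\begin{proof}
Say that a random matrix $\bM$ has \emph{cost} $c$ if, for every fixed matrix $\bX$
such that $\bM\bX$ is defined,
\[
  \E\|\bM\bX\|_F^2=\|\bX\|_F^2
  \qquad\text{and}\qquad
  \E\|\bM\bX\|_F^4\le(1+2/m)^c\,\|\bX\|_F^4 .
\]
By Lemma~\ref{lem:node}, a \texttt{CountSketch} has cost $1$ and a
\texttt{TensorSketch} has cost $3$.

Costs add in a product $\bM\bM'$ of independent matrices: condition on $\bM'$ and
treat $\bM'\bX$ as the fixed input. Identity factors do not change the cost.
Indeed, if $\bX_1,\dots,\bX_n$ are the consecutive row blocks of $\bX$, then
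$\|(\bI_n\otimes\bM)\bX\|_F=\|\bM\,[\bX_1\ \cdots\ \bX_n]\|_F$, and $\bM\otimes\bI_n$
differs from $\bI_n\otimes\bM$ by fixed permutations of the rows and columns.
Hence, if $\bPi^p$ has cost $4p-3$, as it does for $p=1$, then
\[
  \bPi^{2p}=\bS\,(\bL\otimes\bI_m)\,(\bI_{d^p}\otimes\bR)
\]
has cost $3+2(4p-3)=4(2p)-3$. So $\bPi^p$ always has cost $4p-3$. Now write
$\bA=\bX\bX^\top$. Then $T(\bA)=\|\bPi^p\bX\|_F^2$ and $\tr\bA=\|\bX\|_F^2$, which
proves~\eqref{eq:main}.

It remains to compare with~\eqref{eq:kps}. For $p=1$ the bracket
in~\eqref{eq:main} is $2/m$. For $p\ge2$ the hypothesis says that $t=p/m\le1/3$,
and the bracket is at most $e^{8t}-1$. This is at most $10t+100t^2$, because
\[
  \frac{e^{8t}-1-10t}{t^2}=-\frac2t+\sum_{n\ge2}\frac{8^nt^{n-2}}{n!}
\]
increases with $t$ and equals $9e^{8/3}-39<91$ at $t=1/3$.
\end{proof}

\begin{remark}[Randomness Complexity]
The sketch is that of~\cite{KPS}, so the count of random bits is unchanged. The
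$p$ leaves and $p-1$ internal nodes use $pd+2(p-1)m$ hash values and as many
signs. These occupy $O(p(d+m)\log m)$ bits for $m\ge2$.
\end{remark}

\begin{corollary}[Concentration]\label{cor:conc}
Let $\bA\ne0$ be PSD and let $\varepsilon,\delta\in(0,1]$. If
$m\ge12p/(\varepsilon^2\delta)$, then
$\Pr\big[\,|T(\bA)-\tr\bA|\ge\varepsilon\tr\bA\,\big]\le\delta$.
\end{corollary}

\begin{proof}
Put $\eta=\varepsilon^2\delta\le1$. By~\eqref{eq:main} and convexity, the relative
variance is at most $e^{2\eta/3}-1\le\eta(e^{2/3}-1)\le\eta$. Apply Chebyshev's
inequality.
\end{proof}

The corresponding requirement in~\cite{KPS} is $m\ge20p/(\varepsilon^2\delta)$.

\section{Trace Estimator using Complex \texttt{Recursive TensorSketch}}

With complex signs the two inner products in $W_{ikjl}$ belong to different
monomials. There is then no cross term to bound.

\begin{definition}[Complex Trace Estimator~\cite{KPS}]
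In Definitions~\ref{def:base} and~\ref{def:rts}, let all sign functions be
$4$-wise independent with values in $\{\pm1,\pm\mathrm i\}$. Set
$T_C(\bA)=\tr(\bPi^p\bA(\bPi^p)^*)$.
\end{definition}

\begin{theorem}[Unbiasedness and Variance with Complex Signs]\label{thm:complex}
Let $d,m\ge1$, let $p$ be a power of two, and let $\bA$ be PSD. Then
\[
  \E[T_C(\bA)]=\tr\bA,\qquad
  \Var(T_C(\bA))\le\Big[\Big(1+\frac1m\Big)^{4p-3}-1\Big](\tr\bA)^2 .
\]
For $m\ge4p-3$, the range used in the proof in~\cite{KPS}, the bracket is at most
$4p/m+16p^2/m^2$.
\end{theorem}

\begin{proof}
For a complex matrix $\bX$, expansion~\eqref{eq:expansion} becomes
\begin{align*}
  \|\bS\bX\|_F^2=\|\bX\|_F^2
  &+\sum_{i\ne k}\overline{\sigma_i}\sigma_k\,U_{ik}
   +\sum_{j\ne l}\overline{\tau_j}\tau_l\,V_{jl}\\
  &+\sum_{i\ne k,\;j\ne l}\overline{\sigma_i}\sigma_k\overline{\tau_j}\tau_l\,
   \one[\alpha_{ik}=-\beta_{jl}]\,\ip{\x_{ij}}{\x_{kl}} .
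\end{align*}
These monomials, now indexed by ordered pairs, are again orthonormal. Indeed, in
the product of one with the conjugate of another, some sign has exponent $\pm1$
or $\pm2$, and such a power has mean zero. So the mean is $\|\bX\|_F^2$, and
by~\eqref{eq:cs} each of the three sums contributes at most $\|\bX\|_F^4/m$ to the
variance. Only the first is present when $b=1$.

Define cost with $1+1/m$ in place of $1+2/m$, allowing complex $\bX$. The base
sketches again have costs $1$ and $3$, and the induction in the proof of
Theorem~\ref{thm:main} applies unchanged. The last claim follows from
$e^x-1\le x+x^2$ at $x=(4p-3)/m\le1$.
\end{proof}

The proof of Corollary~\ref{cor:conc} now shows that
$m\ge6p/(\varepsilon^2\delta)$ suffices for $T_C(\bA)$.

\section{Conclusion}

The variance bound for trace estimation with \texttt{Recursive TensorSketch}
rests on identity~\eqref{eq:expansion}. A leaf has one kind of nonconstant sign
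monomial and an internal node has three, which accounts for the exponent
$p+3(p-1)=4p-3$. Each kind costs a factor $1+2/m$ with real signs and $1+1/m$ with
complex signs. The argument uses only two moments of the estimator. It does not
address the question, raised in~\cite{KPS}, of improving the dependence on
$\delta$.

\appendix
\section{Analysis of Sharpness}\label{app:lower}

We return to real signs. One example shows both that~\eqref{eq:kps} needs a
condition on $m$ and that the leading term of~\eqref{eq:main} cannot be reduced
uniformly in $d$.

\begin{theorem}[Lower Bounds on the Variance]
Let $d\ge2$, let $\x\in\R^{d^p}$ have all entries equal to $d^{-p/2}$, and let
$\bA=\x\x^\top$, so that $\tr\bA=1$. Write $v_p=\Var(T(\bA))$ and $\theta=1-1/d$.
\begin{itemize}
\item[(a)] We have $v_p\ge2^{p/m}-1$. Hence the variance bound in~\eqref{eq:kps}
fails whenever $m\le p/15$.
\item[(b)] For fixed $p$ and $d$, we have
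$\liminf_{m\to\infty}mv_p\ge(8p-6)\theta^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Equation~\eqref{eq:parseval} with $b=1$ gives $v_1=2\theta/m\ge1/m$. Let $\y,\y'$
be independent copies of $\bPi^p\x$. The estimator of order $2p$ is distributed as
$\|\bS(\y\otimes\y')\|^2$. Put $D(\y)=\sum_{i\ne k}y_i^2y_k^2\le\|\y\|^4$.

Condition on $\y,\y'$ and use~\eqref{eq:parseval} with $\bX=\y\otimes\y'$. The first
two terms equal $\frac2mD(\y)\|\y'\|^4$ and $\frac2m\|\y\|^4D(\y')$. Both inner
products in $W_{ikjl}$ equal $y_iy_ky'_jy'_l$, so the third term is at least
$\frac2mD(\y)D(\y')$. The conditional mean is $\|\y\|^2\|\y'\|^2$. Averaging the
conditional second moment over $\y,\y'$ therefore gives
\begin{equation}\label{eq:lower}
  1+v_{2p}\ge(1+v_p)^2+\frac6m\big(\E D(\y)\big)^2 .
\end{equation}

(a) Dropping the last term yields $1+v_p\ge(1+1/m)^p\ge2^{p/m}$. The ratio
$2^t/(1+10t+100t^2)$ exceeds $1$ at $t=15$ and increases from there on.

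(b) Every column of $\bPi^p$ is a signed basis vector. Two given distinct columns
of a base sketch have their nonzero entries in the same row with probability
$1/m$. By induction, the corresponding probability for $\bPi^p$ is at most
$(1+\log_2p)/m$. So, with probability tending to $1$ as $m\to\infty$, all $d^p$
columns use different rows. In that event $D(\y)=1-d^{-p}\ge\theta$. By
\eqref{eq:lower}, the numbers $\lambda_p=\liminf_m mv_p$ satisfy
$\lambda_{2p}\ge2\lambda_p+6\theta^2$. Since $\lambda_1\ge2\theta^2$, induction gives
$\lambda_p\ge(8p-6)\theta^2$.
\end{proof}

\end{document}
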